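\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\def\rbb{\mathbb{R}}
\def\half{\frac{1}{2}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf An Elementary Proof of Time Averaged Consensus in a Direct Coupled Quantum Observer Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of Petersen's theorem on time averaged consensus in a direct coupled distributed quantum observer. The theorem concerns a single mode plant with zero Hamiltonian, observed by a suitably tuned chain of quantum harmonic oscillators of any length and with any positive coupling parameters. It is shown that the difference between neighboring outputs is the derivative of a bounded function, and therefore has time average zero. The proof consists of scalar identities, and it also yields an explicit error bound, which is evaluated for an example.
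\end{abstract}

\section{Introduction}
Consensus problems have been widely studied for networks of classical agents and estimators; e.g., see \cite{JLM03,ME10,OS05}. They have also been posed for networks of quantum systems; e.g., see \cite{SSR10}. A closed network of quantum oscillators has no dissipation to damp out disagreement between its elements, and so it is natural to ask for agreement only after averaging over time.

The paper \cite{PET14} introduced a direct coupling quantum observer which converges in this averaged sense, and the paper \cite{PET15} extended it to a chain of oscillators. The main theorem of \cite{PET15} states that, for a single mode plant with zero Hamiltonian and a suitably tuned chain, the time average of every observer output converges to the plant output. Its proof first shifts the observer variables by an equilibrium. It then shows that the observer Hamiltonian matrix is positive definite, using the Cauchy-Schwarz inequality, a comparison matrix and the null space of a graph Laplacian. Finally, it bounds a matrix exponential by conservation of energy, and integrates this exponential using the inverse of the Hamiltonian matrix. The papers \cite{PET15Q,PH17} follow the same plan for a qubit plant with a general observer graph and for a field coupled chain, respectively, with \cite{PH17} writing the Laplacian part as a sum of squares. Once positive definiteness is known, the last step can also be done by diagonalization; see \cite[Section II]{VP16}. These are the closest arguments known to us. (We have not been able to consult the later journal article \cite{PET17}.)

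In this paper, we prove the theorem of \cite{PET15}, under the same assumptions, by a momentum balance. The outputs move like masses joined by springs, and the tension in a spring is proportional to the rate of change of the total momentum beyond it. The momenta are bounded, so each tension averages to zero. No equilibrium shift, positive definiteness lemma, graph theory, eigenvalue estimate or matrix inverse is needed. From \cite{PET14,PET15} we retain the constancy of the plant output and the use of a conserved energy, both of which are verified below. The idea of averaging the derivative of a bounded quantity is classical, and comes from the proof of the virial theorem; e.g., see \cite[\S 10]{LL76}.

\section{Quantum Systems}
We use the model of a closed linear quantum system given in \cite{PET15}; see also \cite{JNP08}. The system variables form a vector $x$ of self-adjoint operators, arranged in position and momentum pairs, with $[x_j(0),x_k(0)]=2\mathrm{i}\Theta_{jk}$. Here
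\[
\Theta={\rm diag}(J,\ldots,J),\qquad
J=\left[\begin{array}{cc}0&1\\-1&0\end{array}\right].
\]
A Hamiltonian $\half x(0)^TRx(0)$, where $R$ is real and symmetric, generates the dynamics
\begin{equation}
\label{system}
\dot x(t)=2\Theta Rx(t).
\end{equation}
The only properties of $J$ which we will need are
\begin{equation}
\label{J}
J^2=-I,\qquad \alpha^TJ\alpha=0\quad\mbox{for all }\alpha\in\rbb^2.
\end{equation}

\section{Direct Coupling Distributed Coherent Quantum Observers}
The plant is a single mode with variables $x_p=[q_p~~p_p]^T$, Hamiltonian matrix $R_p$, system matrix $A_p=2JR_p$ and output $z_p=C_px_p$. The observer consists of $N\geq1$ further modes with variables $x_{oi}=[q_{oi}~~p_{oi}]^T$ and outputs $z_{oi}=C_{oi}x_{oi}$, where $C_p,C_{oi}\in\rbb^{1\times2}$. Writing $x_{o0}=x_p$, the modes are joined in a chain by the total Hamiltonian
\[
\half x_p^TR_px_p+\sum_{i=1}^N\Big(\half x_{oi}^TR_{oi}x_{oi}+x_{o(i-1)}^TR_{ci}x_{oi}\Big),
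\]
where $R_{oi},R_{ci}\in\rbb^{2\times2}$ and each $R_{oi}$ is symmetric. By (\ref{system}), the augmented system is
\begin{align}
\dot x_p&=A_px_p+2JR_{c1}x_{o1};\nonumber\\
\dot x_{oi}&=2J\big(R_{ci}^Tx_{o(i-1)}+R_{oi}x_{oi}+R_{c(i+1)}x_{o(i+1)}\big)
\label{augmented}
\end{align}
for $i=1,\ldots,N$, with the last term omitted when $i=N$. We let $x_a$ denote the vector of all $2N+2$ system variables.

\begin{definition}
\label{D1}
(See \cite{PET15}.) The observer achieves \emph{time-averaged consensus convergence} if, for $i=1,\ldots,N$,
\begin{equation}
\label{consensus}
\varepsilon_i(T)\triangleq\frac1T\int_0^T\big(z_{oi}(t)-z_p(t)\big)dt\to0
\end{equation}
as $T\to\infty$.
\end{definition}

\begin{remark}
\label{R1}
Since (\ref{augmented}) is linear with real coefficients, $\varepsilon_i(T)=v_i(T)^Tx_a(0)$ for a real vector $v_i(T)$. As in the proof and simulations of \cite{PET15}, the limit (\ref{consensus}) means that $v_i(T)\to0$. This implies that $\varepsilon_i(T)\psi\to0$ for every vector $\psi$ in the common domain of the entries of $x_a(0)$. The same formula for $\varepsilon_i(T)$ holds when $x_a(0)$ is a vector of real numbers, and the unit vectors then pick out the entries of $v_i(T)$. Hence, it suffices to prove (\ref{consensus}) for real solutions of (\ref{augmented}).
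\end{remark}

\section{Convergence of a Direct Coupling Distributed Coherent Quantum Observer}
We now suppose that $A_p=0$ and consider the observer constructed in \cite{PET15}. Let $\alpha=C_p^T\neq0$, choose any $\mu_1,\ldots,\mu_N>0$, and put $\mu_{N+1}=0$ and $\tilde\mu_i=\mu_i\|\alpha\|^2$. The observer is given by
\begin{equation}
\label{design}
\begin{aligned}
R_{ci}&=-\mu_i\alpha\alpha^T,&\quad C_{oi}&=\alpha^T,\\
R_{oi}&=\omega_iI,&\quad \omega_i&=\tilde\mu_i+\tilde\mu_{i+1}
\end{aligned}
\end{equation}
for $i=1,\ldots,N$. (The condition $\alpha\neq0$ is equivalent to the requirement in \cite{PET15} that $\omega_i>0$.)

Take any real solution of (\ref{augmented}). Let $z_0=z_p$ and
\[
z_i=z_{oi},\qquad p_i=\alpha^TJx_{oi},\qquad f_i=\tilde\mu_i(z_i-z_{i-1})
\]
for $i=1,\ldots,N$, and set $z_{N+1}=f_{N+1}=0$. Substituting (\ref{design}) into (\ref{augmented}) gives $\dot x_p=-2\mu_1J\alpha z_1$ and
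\[
\dot x_{oi}=2J\big(\omega_ix_{oi}-\mu_i\alpha z_{i-1}-\mu_{i+1}\alpha z_{i+1}\big).
\]
We multiply on the left by $\alpha^T$ and by $\alpha^TJ$. Using (\ref{J}) and $\omega_i=\tilde\mu_i+\tilde\mu_{i+1}$, we obtain
\begin{equation}
\label{chain}
\dot z_0=0,\qquad \dot z_i=2\omega_ip_i,\qquad \dot p_i=2(f_{i+1}-f_i).
\end{equation}
Up to a rescaling of time, these equations describe masses with positions $z_i$ and momenta $p_i$, joined by springs with tensions $f_i$. One end of the chain is fixed at $z_0$ and the other end is free.

We first show that each momentum is bounded. By (\ref{chain}), the energy
\begin{equation}
\label{energy}
E=\sum_{i=1}^N\big(\omega_ip_i^2+\tilde\mu_i(z_i-z_{i-1})^2\big)
\end{equation}
has the telescoping derivative
\begin{align*}
\dot E&=2\sum_{i=1}^N\big(\dot z_i(f_{i+1}-f_i)+f_i(\dot z_i-\dot z_{i-1})\big)\\
&=2(\dot z_Nf_{N+1}-\dot z_0f_1)=0.
\end{align*}
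Thus $p_i(t)^2$ is at most the constant $E/\omega_i$.

We now add the momentum equations in (\ref{chain}) for the elements $k,\ldots,N$. This gives
\[
\frac{d}{dt}(p_k+\cdots+p_N)=-2f_k=-2\tilde\mu_k(z_k-z_{k-1}).
\]
Since the momenta are bounded, it follows that
\begin{equation}
\label{balance}
\frac1T\int_0^T(z_k-z_{k-1})dt
=\sum_{j=k}^N\frac{p_j(0)-p_j(T)}{2\tilde\mu_kT}\to0
\end{equation}
as $T\to\infty$. Summing over $k=1,\ldots,i$ yields (\ref{consensus}). In view of Remark \ref{R1}, this completes the proof of the following result, which is Theorem 1 of \cite{PET15}.

\begin{theorem}
\label{T1}
Suppose the single mode plant has $A_p=0$ and $C_p\neq0$. Then for every $N\geq1$ and all $\mu_1,\ldots,\mu_N>0$, the distributed observer defined by the matrices $R_{oi}>0$, $R_{ci}$, $C_{oi}$ in (\ref{design}) achieves time-averaged consensus convergence.
\end{theorem}

The remaining remarks are not needed for the theorem.

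\begin{remark}
\label{R2}
The proof in \cite{PET15} works with the shifted variables $\tilde x_{oi}=x_{oi}-\alpha z_p/\|\alpha\|^2$, and the quadratic form conserved there is a constant multiple of $E$. In the variables used here, this form is visibly a sum of squares, and (\ref{balance}) removes the need to invert its matrix. That proof also shows that each $\tilde x_{oi}$ has time average zero. This follows here from
\[
\|\alpha\|^2\tilde x_{oi}=\alpha(z_i-z_0)-J\alpha p_i.
\]
Indeed, $z_i$ is bounded because $z_0$ and $E$ are constant, and so $p_i=\dot z_i/(2\omega_i)$ has time average zero.
\end{remark}

\begin{remark}
\label{R3}
The identity in (\ref{balance}) also gives an explicit error bound. Define
\[
r_i=\sum_{k=1}^i\frac1{\tilde\mu_k},\qquad
c_i=\Big(\sum_{j=1}^N\frac{r_{\min(i,j)}^2}{\omega_j}\Big)^{1/2}.
\]
Summing (\ref{balance}) over $k\leq i$, we obtain
\[
\varepsilon_i(T)=\frac1{2T}\sum_{j=1}^Nr_{\min(i,j)}\big(p_j(0)-p_j(T)\big).
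\]
By the Cauchy-Schwarz inequality and (\ref{energy}), we have $|\sum_jr_{\min(i,j)}p_j(t)|\leq c_i\sqrt E$ for all $t$. Hence, every real solution satisfies
\begin{equation}
\label{rate}
|\varepsilon_i(T)|\leq\frac{c_i\sqrt E}{T}\qquad\mbox{for all }T>0.
\end{equation}

Thus $c_i^2E-T^2\varepsilon_i(T)^2$ is a non-negative quadratic form in $x_a(0)$, and so it is a sum of squares of real linear forms. This identity between squares remains true for operators, since $(v^Tx)^2=x^Tvv^Tx$ whether or not the entries of $x$ commute. Therefore, in any quantum state in which $x_a(0)$ has finite second moments,
\[
\langle\varepsilon_i(T)^2\rangle\leq\frac{c_i^2\langle E\rangle}{T^2}.
\]
Here $\langle\cdot\rangle$ denotes quantum expectation, and $E$ is the operator defined by (\ref{energy}) at $t=0$.
\end{remark}

\section{Illustrative Example}
We now evaluate the bound (\ref{rate}) for the example simulated in \cite{PET15}, in which $A_p=0$, $C_p=[1~~0]$, $N=5$ and $\tilde\mu_i=i$ for $i=1,\ldots,5$. In this case, $z_p=q_p$, $z_i=q_{oi}$ and $p_i=p_{oi}$. The constants are as follows, with $c_i$ rounded upwards:
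\[
\begin{array}{c|ccccc}
i&1&2&3&4&5\\\hline
\omega_i&3&5&7&9&5\\
r_i&1&3/2&11/6&25/12&137/60\\
c_i&1.00&1.35&1.52&1.62&1.67
\end{array}
\]
The coefficient of $q_p(0)$ in the operator $z_{oi}(t)$ is the value of $z_i(t)$ for the real solution with $x_a(0)=[1~~0~~\cdots~~0]^T$. This solution has $z_0=1$ and $E=1$. Hence, for each of the five observer elements and every $T>0$, the average of this coefficient over $[0,T]$ lies within $1.67/T$ of its limiting value $1$.

\section{Conclusions}
For a single mode plant with zero Hamiltonian, we have derived time averaged consensus in the observer chain of \cite{PET15} from the equations of a mass-spring chain. Conservation of energy bounds the momenta, and a momentum balance then shows that neighboring outputs agree on average. The same calculation gives an error bound of order $1/T$ whose constant is explicit in the coupling parameters and the initial energy.

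\end{document}
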